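# The Exact Rate of Decentralized Learning Against a Far-Sighted Adversarial Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A data collector that outsources gradient computations to a permissionless network may face an adversarial majority. The game of coding handles this by paying workers only when their reports are accepted. Its existing convergence guarantee for training assumes a myopic adversary with a known utility and unbiased noise.

We determine the optimal convergence rate when the adversary plans over the whole run and may inject any bias. Suppose that $f$ of $n$ anonymous workers collude, for any $1\le f\le n-1$. Let $\mathsf{PA}$ be the probability that a $T$-round run is accepted, and let $\mathsf{ERR}$ be the expected squared gradient norm of an accepted model. The coalition maximizes $\mathsf{ERR}^{\gamma}+\lambda\ln\mathsf{PA}$, where $\gamma=0$ stands for $\ln\mathsf{ERR}$. Among protocols that accept an honest network with a prescribed constant probability, the best equilibrium error is
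$$\Theta\big(T^{-1/((1-\gamma)(f+1))}\big)\qquad\text{whenever }(1-\gamma)(f+1)\ge 1,$$
and it is $O(1/T)$ otherwise. In particular, the $T^{-1/2}$ rate of SGD is attainable if and only if $(1-\gamma)(f+1)\le2$. One algorithm attains all these rates, in every dimension, without knowing $f$, $\gamma$ or $\lambda$. We also prove that a protocol which never rejects an honest network cannot converge against an adversarial majority.

## 1 Introduction

A data collector (DC) wants to minimize a loss $L:\mathbb R^d\to\mathbb R$ and obtains its gradients from $n$ external workers. Honest workers return the gradient up to noise of norm at most $\Delta$. The remaining $f$ workers, possibly all but one, form a coalition. The coalition wants the trained model to be poor, but it also wants to be paid.

Akbari Nodehi, Moradi, Mohajer and Maddah-Ali [1] introduced this training problem and the algorithm $\mathsf{VISTA}$. It accepts a round when all reports lie within $\eta_t\Delta$ of each other, for an adaptive $\eta_t\ge2$. They prove an $O(\ln T/\sqrt T)$ bound on the expected squared gradient norm. The proof assumes that accepted estimates are unbiased, that the adversary's response curve is known, and that an oracle supplies the gradient norm. Unbiasedness is justified by the adversary's myopia, and the non-myopic case is left open [1, Remark 1].

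That case matters because a coalition that wants to damage a model will care about the end of training. It can push in one direction throughout, while keeping each report plausible. The usual defence is to track each worker's history. In a permissionless network, however, workers come and go and new identities are cheap, so there may be no history to track.

> **The DC's long-horizon dilemma.** To detect a persistent bias, the DC must run a statistical test that sometimes rejects honest workers. If it keeps such rejections rare, an anonymous coalition can hide a bias of order $T^{-1/(2f+2)}$. Any further accuracy must come from making the coalition prefer not to use this attack.

Our contributions are as follows.

**1. A mechanism for far-sighted adversaries.** We give an algorithm, Training with Randomized Audit and Incentivized Leniency ($\mathsf{TRAIL}$). It audits the final model using products of reports from the same round, and it raises the acceptance probability slightly for each worker that declares itself adversarial. It needs no unbiasedness assumption on the coalition, no oracle, and no knowledge of the coalition's size or utility (Theorem 1).

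**2. A matching lower bound.** No protocol for anonymous workers has a better equilibrium exponent when $(1-\gamma)(f+1)\ge1$, even if it knows $f$, the utility and the noise law (Theorem 2). For the logarithmic form of utility used in [1], the optimal rate is $T^{-1/(f+1)}$. So each additional adversarial identity worsens the exponent, in contrast with the Sybil resistance of the one-round scalar game [2].

**3. False rejections are necessary.** If an honest network is always accepted, as under the rule $\eta_t\ge2$, the equilibrium error is bounded away from zero for every strictly increasing utility (Proposition 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. For a list $y$ of real numbers, $\bar e_k(y)$ is the average, over all $k$-element subsets of the list, of the product of their entries. We set $\bar e_0=1$.

## 2 Problem Formulation

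Fix $n\ge2$, $1\le f\le n-1$, $h=n-f$, positive numbers $\Delta,\ell,F$, and $\delta\in(0,1/4]$. An *instance* consists of:

- an $\ell$-smooth function $L:\mathbb R^d\to\mathbb R$ with $L(\mathbf 0)-\inf L\le F$;
- for each point $\mathbf w$, a zero-mean noise law $P_{\mathbf w}$ supported in the ball of radius $\Delta$;
- the set of $f$ adversarial nodes.

The DC commits to a randomized protocol with $T$ rounds. In each round it broadcasts a point $\mathbf w$. Each honest node reports $\nabla L(\mathbf w)+\mathbf N$, with a fresh independent $\mathbf N\sim P_{\mathbf w}$. A report also carries a one-bit *flag*, which honest nodes never set.

The adversary knows the protocol and the instance. In particular, it has the exact gradient, as in [1]. It sees all earlier rounds, has private randomness, and chooses its $f$ messages arbitrarily. Also as in [1], it does not see the honest noise of the current round.

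In the **anonymous model**, the messages of each round arrive in a fresh uniformly random order. In the **labelled model**, each message carries a permanent node index. A protocol that ignores indices, such as $\mathsf{VISTA}$ with a symmetric estimator, runs in both.

After $T$ rounds the DC outputs a model $\widehat{\mathbf W}$ and accepts or rejects the run. Rewards are held until then and are released only on acceptance. With $\mathcal A$ the acceptance event, define
$$\mathsf{PA}=\Pr(\mathcal A),\qquad \mathsf{ERR}=\mathbb E\big[\|\nabla L(\widehat{\mathbf W})\|^2\mid\mathcal A\big],$$
and set $\mathsf{ERR}=0$ if $\mathsf{PA}=0$. A protocol is **$\delta$-live** if $\mathsf{PA}\ge1-\delta$ on every instance when all $n$ nodes behave honestly.

The adversary chooses one strategy for the entire run. Its utility is
$$\mathsf U=\phi_\gamma(\mathsf{ERR})+\lambda\ln\mathsf{PA},\qquad \phi_0(x)=\ln x,\qquad \phi_\gamma(x)=x^\gamma\ \ (\gamma>0),\tag{1}$$
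where $\lambda>0$. At $\gamma=0$, doubling the error has the same value at every scale. For $\gamma>0$, doubling an already small error is worth little. A strategy is a **rational response** if its utility is within $1/T$ of the supremum on the given instance. This includes every exact best response, and we assume nothing about tie-breaking.

Constants $c,C$ and the meaning of "large $T$" may depend on $n,f,\Delta,\ell,F,\delta,\gamma,\lambda$. They never depend on $d$ or on the instance.

**Remark 1.** Compared with [1], the mechanism may defer payment, read a flag, and reject an honest network with probability $\delta$. The lower bound allows the DC all three of these features.

## 3 Main Results

We first explain the design of $\mathsf{TRAIL}$. Let $\mathbf g=\nabla L(\widehat{\mathbf W})$, and suppose the DC queries $\widehat{\mathbf W}$ repeatedly. It cannot tell which reports are honest. However, any $f+1$ reports from one round include an honest one. So for any direction $\mathbf v$,
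$$\mathbb E\,\bar e_{f+1}\big(\langle\mathbf v,\mathbf Y_1-\mathbf g\rangle,\dots,\langle\mathbf v,\mathbf Y_n-\mathbf g\rangle\big)=0.\tag{2}$$
This is a polynomial equation of degree $f+1$ in $\langle\mathbf v,\mathbf g\rangle$, and the DC can estimate its coefficients to within $T^{-1/2}$. If the lower coefficients are small, so are all the roots. This certifies $\|\mathbf g\|\lesssim T^{-1/(2f+2)}$.

If $a$ adversarial nodes flag themselves, the DC can leave them out of the audit, and the degree drops to $f-a+1$. A flag cannot be attached to an honest report, so it is safe to reward each one. Under full disclosure the degree is one. The DC can then train on the coalition's exact gradients and check the result against honest reports alone.

**Algorithm 1 ($\mathsf{TRAIL}$).** Let $M=\lfloor(T-1)/2\rfloor$, $J=\lceil\ln T\rceil$, $\varepsilon=\delta/(4n)$ and $\mathbf W_0=\mathbf 0$. Let $B$ be a sufficiently large constant depending only on $n,\Delta,\ell,F,\delta$.

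1. **Disclosure.** Broadcast $\mathbf W_0$ once, and let $a$ be the number of flags. Reject if any later round has a different number of flags.
2. **Training.** For $k=0,\dots,K-1$, set $\mathbf W_{k+1}=\mathbf W_k-\widehat{\mathbf G}_k/\ell$, where:
   - if $a\ge1$, then $K=M$ and $\widehat{\mathbf G}_k$ averages the flagged reports of one round at $\mathbf W_k$;
   - if $a=0$, then $K=\lfloor\sqrt M\rfloor$ and $\widehat{\mathbf G}_k$ averages all reports of $K$ rounds at $\mathbf W_k$.

   Draw $\widehat{\mathbf W}$ uniformly from $\mathbf W_0,\dots,\mathbf W_{K-1}$.
3. **Audit.** Broadcast $\widehat{\mathbf W}$ for $M$ rounds. Reject if an unflagged report has norm above $2\Delta$. Then draw independent $\mathbf v_1,\dots,\mathbf v_J\sim\mathcal N(\mathbf 0,I_d)$ and compute
$$S_k(\mathbf v)=\frac1M\sum_{t=1}^M\bar e_k\big((\langle\mathbf v,\mathbf Y_{i,t}\rangle)_{i\text{ unflagged}}\big),\qquad R=\frac1J\sum_{j=1}^J\sum_{k=1}^{n-a}\frac{|S_k(\mathbf v_j)|^{1/k}}{\tau_k}.$$
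   Here $\tau_k=T^{-1/(2k)}$, except that $\tau_1=T^{-1/4}$ when $a=0$. In the labelled model, add $T^{1/4}\max_i\|M^{-1}\sum_t\mathbf Y_{i,t}\|$ to $R$. Reject if $R>B$.
4. **Decision.** If not yet rejected, accept with probability $\pi_a=1-2\varepsilon(n-a)$.

The amortized cost is $O(n(d+n)\ln T)$ arithmetic operations per round.

**Theorem 1.** *Let $r=f+1$ in the anonymous model and $r=2$ in the labelled model. For large $T$, $\mathsf{TRAIL}$ is $\delta$-live, and the following hold on every instance.*

*(i) For every $\kappa>0$ and $T\ge T_0(\kappa)$, every strategy with $\mathsf{PA}>0$ satisfies*
$$\mathsf{ERR}\le C_\kappa\,T^{-1/r}\,\mathsf{PA}^{-\kappa}.$$

*(ii) Rational responses exist, and each satisfies*
$$\mathsf{ERR}\le C\,T^{-1/\max\{1,\,(1-\gamma)r\}}.$$
*If $\gamma>0$, each has $\mathsf{PA}\ge1-\delta$. If $\gamma=0$, each has $\mathsf{PA}\ge c$, unless $\|\nabla L\|^2\le CT^{-1/r}$ everywhere.*

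**Theorem 2.** *In the anonymous model, suppose $(1-\gamma)(f+1)\ge1$. For large $T$ and every $\delta$-live protocol, there is an instance on which every rational response satisfies*
$$\mathsf{ERR}\ge c\,T^{-1/((1-\gamma)(f+1))}.$$
*The instance is a one-dimensional quadratic with a fixed symmetric noise law. The protocol may depend on this law and on $f,\gamma,\lambda$. For any fixed $s$, the bound also holds, with constants depending on $s$, if identities are reshuffled only every $s$ rounds.*

If the adversary's utility is unbounded on that instance, then so is $\mathsf{ERR}$ along any maximizing sequence. The two theorems therefore give the following rates in the anonymous model.

| Adversary | Optimal equilibrium error |
|---|---|
| $\gamma=0$ | $\Theta(T^{-1/(f+1)})$ |
| $0<\gamma\le f/(f+1)$ | $\Theta(T^{-1/((1-\gamma)(f+1))})$ |
| $\gamma>f/(f+1)$ | $O(1/T)$ |

The last rate is that of gradient descent with exact gradients, which is optimal for noiseless first-order methods [16].

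**Proposition 3.** *Let $f\ge n/2$, in either model. Suppose a protocol accepts an honest network with probability one on every instance. Then, for every $T$, some instance admits a strategy with $\mathsf{PA}=1$ and $\mathsf{ERR}\ge\min\{\Delta^2/4,\,2\ell F\}$. Every best response on that instance has at least this error, for any utility strictly increasing in $\mathsf{ERR}$ and $\mathsf{PA}$.*

**Remark 2.** Part (i) of Theorem 1 does not involve a utility. It gives the rate $T^{-1/r}$ against any coalition that insists on being paid with constant probability. With permanent labels, this is $T^{-1/2}$ for every $f\le n-1$. For strongly convex losses, the excess loss is comparable to the squared gradient norm. Since the hard instances are quadratics, the exponents above also govern the excess loss in that case.

The proofs are in the appendices. The source of the exponent is as follows. Against any live protocol, the coalition has an attack that causes error of order $\mu=T^{-1/(f+1)}$ and is hard to distinguish from honest behaviour. For example, take $n=2$ and let the honest report have law $P'$. If the adversary samples from $2P-P'$, the shuffled pair has law
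$$P\otimes P-(P'-P)\otimes(P'-P),$$
so the first-order evidence against $P$ cancels. With $f$ nodes, the first $f$ orders can be cancelled.

Using the attack with probability $\omega$ yields utility about $(\omega\mu)^\gamma$ and costs $O(\omega)$ in $\ln\mathsf{PA}$, whatever the protocol. Under $\mathsf{TRAIL}$ it also costs $\Omega(\omega)$, because the coalition must withhold a flag. The gain and the cost balance at $\omega\mu\asymp\mu^{1/(1-\gamma)}$.

## 4 Related Works

The game of coding studies a single outsourced computation with a rational adversary. See [2] for the scalar theory and its Sybil resistance, and [3] for vectors. Randomized adversarial strategies already appear in those equilibria. Unknown utilities are learned through repeated play in [4]. The closest work is [1], from which we take the training problem, the bounded noise, the adversary's access to exact gradients, and its blindness to the current honest noise. Non-myopic followers in other Stackelberg games are studied in [5].

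Byzantine-robust SGD uses worker histories to defeat persistent bias under an honest majority [6, 7]. Karimireddy, He and Jaggi [7] prove an error floor for permutation-invariant algorithms once the number of Byzantine workers is logarithmic in $T$. Their theorem does not cover a fixed $f$ as $T$ grows. Dorfman, Yehya and Levy [8] tolerate a sublinear number of identity changes, again with an honest majority. Under an adversarial majority, list-decodable and semi-verified learning [9] return several candidates or use trusted data. Here the DC returns one model, has no trusted data, and may see new identities in every round.

Several ingredients have precedents. Selecting a random iterate and validating it afterwards is due to Ghadimi and Lan [10]. Checking an untrusted learner and paying a rational prover are the themes of [11] and [12]. Rewarding disclosure follows the economics of self-reporting [13]. Symmetric polynomials are used to remove unknown permutations in [14], and moment matching gives slow polynomial rates for mixture models [15]. The contribution here is the equilibrium rate of the far-sighted training game and a mechanism that attains it adaptively.

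## 5 Conclusion

Training can converge against a far-sighted, biased, anonymous majority. Down to the noiseless rate $1/T$, the optimal exponent is determined by $(1-\gamma)(f+1)$.

We do not prove matching lower bounds in the labelled model or for $\gamma>f/(f+1)$. The constants grow with $n$ and are not optimized. The coalition is modelled as a single decision maker. Finally, as in [1], the nonconvex guarantee concerns stationarity, so the coalition may influence which near-stationary point is reached.

## Appendix A: Proof of Theorem 1

Put $\tau=T^{-1/(2r)}$. We use Burkholder's inequality [17] in the following form. For martingale differences $X_t$ in a Hilbert space and $q\ge2$,
$$\Big\|\sum_tX_t\Big\|_{L^q}\le(q-1)\Big(\sum_t\|X_t\|_{L^q}^2\Big)^{1/2}.\tag{3}$$

Let $A(z)=\sum_{k=0}^f\binom{-h}{k}z^k$ be the degree-$f$ truncation of $(1+z)^{-h}$. Then
$$(1+z)^hA(z)=1+\sum_{k=f+1}^nc_kz^k\tag{4}$$
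for some constants $c_k$. Define $\Psi(u_1,\dots,u_f)=\sum_{k=0}^f\binom{-h}{k}\bar e_k(u_1,\dots,u_f)$. If $|u_i|\le1/(2h)$ for all $i$, then
$$\Psi(u)\ge2-\Big(1-\frac1{2h}\Big)^{-h}\ge0,\tag{5}$$
where the last step is Bernoulli's inequality.

### A.1 The audit

Condition on everything before the audit, so that $a$ and $\mathbf g=\nabla L(\widehat{\mathbf W})$ are fixed. The audit *passes* if none of its rounds violates the flag or norm rule and $R\le B$.

**Lemma 4.** *There is a constant $C_0$, depending only on $n$ and $\Delta$, such that the following hold.*

*(a) Suppose $\|\mathbf g\|\le\Delta$, that $a$ nodes flag and report $\mathbf g$, and that the others behave honestly. Then the audit fails with probability at most $C_0(1+\|\mathbf g\|/\tau_1)/B$.*

*(b) Suppose $a=0$ and $0<\|\mathbf g\|\le\Delta/(2h)$. Then the adversary can make the failure probability at most $C_0(1+\|\mathbf g\|/\tau)/B$.*

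*(c) Under any strategy, passing implies $\|\mathbf g\|\le3\Delta$. Moreover, for $q\ge2$ and $J\ge4q$,*
$$\|\mathbf g\|\Pr(\mathrm{pass})^{1/q}\le C_q\,T^{-1/(2\min\{f-a+1,\,r\})}.$$

*Proof.* **(a)** The flag and norm rules hold. Given $\mathbf v$, the summands of $S_k(\mathbf v)$ are i.i.d. with mean $\langle\mathbf v,\mathbf g\rangle^k$. Given the reports, each factor in a summand is a centered Gaussian with variance at most $4\Delta^2$. By Hölder's inequality, the summands have second moment at most $C$. Hence $\mathbb E|S_k|\le C(\|\mathbf g\|^k+T^{-1/2})$, and Jensen's inequality gives
$$\mathbb E|S_k|^{1/k}\le C\big(\|\mathbf g\|+T^{-1/(2k)}\big).\tag{6}$$
Since $\tau_k\ge\max\{\tau_1,T^{-1/(2k)}\}$, these terms contribute at most $C(1+\|\mathbf g\|/\tau_1)$ to $\mathbb ER$. The extra term in the labelled model has mean at most $T^{1/4}(\|\mathbf g\|+n\Delta/\sqrt M)$. It obeys the same bound because $\tau_1\le T^{-1/4}$. Markov's inequality proves (a).

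**(b)** In the labelled model $\tau=\tau_1$, so (a) applies. In the anonymous model, let $\beta=\|\mathbf g\|/\Delta$. In each round, the adversary independently draws $\sigma\in\{\pm1\}^f$ with probability $2^{-f}\Psi(\beta\sigma)$. This is a distribution by (5), since nonconstant monomials in $\sigma$ have uniform average zero. Its $i$th node reports $\sigma_i\mathbf g/\beta$, which has norm $\Delta$.

Orthogonality of the monomials gives $\mathbb E\prod_i(1+z\sigma_i)=A(\beta z)$. Writing $y=\langle\mathbf v,\mathbf g\rangle$, we obtain
$$\mathbb E\Big[\prod_{i=1}^n\big(1+z\langle\mathbf v,\mathbf Y_{i,t}\rangle\big)\,\Big|\,\mathbf v\Big]=(1+yz)^hA(yz).$$
By (4), $\mathbb E[S_k\mid\mathbf v]$ is zero for $1\le k\le f$ and equals $c_ky^k/\binom nk$ for $k>f$. Thus (6) still holds, and the term $\|\mathbf g\|$ is absent when $k\le f$. For $k>f$ we have $\tau_k\ge\tau$. Therefore $\mathbb ER\le C_0(1+\|\mathbf g\|/\tau)$, where we take $C_0$ large enough for every $f\le n-1$. Markov's inequality proves (b).

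**(c)** Honest reports are unflagged and have norm at least $\|\mathbf g\|-\Delta$. This proves the first claim. So assume $0<\|\mathbf g\|\le3\Delta$, and let $\nu=f-a+1\le n-a$. Define
$$X_t(\mathbf v)=\bar e_\nu\big((\langle\mathbf v,\mathbf Y_{i,t}-\mathbf g\rangle)_{i\text{ unflagged}}\big),\qquad Z(\mathbf v)=\frac1M\sum_{t=1}^MX_t(\mathbf v),$$
except that $X_t=0$ if the adversary's own messages in round $t$ violate the flag or norm rule. That exception is determined before the honest noise of round $t$.

Only $\nu-1$ unflagged reports are adversarial, so each product in $X_t$ contains an honest noise factor. The direction $\mathbf v$ is independent of all reports. Given $\mathbf v$, the past and the adversary's current messages, the honest noises are independent and centered. Hence the $X_t$ are martingale differences.

Every vector $\mathbf Y_{i,t}-\mathbf g$ that occurs has norm at most $5\Delta$. Conditioning on the reports and applying Hölder's inequality gives $\|X_t\|_{L^{2q}}\le C_q$. By (3) and Jensen's inequality,
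$$\big\||Z|^{1/\nu}\big\|_{L^{2q}}\le\|Z\|_{L^{2q}}^{1/\nu}\le C_qT^{-1/(2\nu)}.\tag{7}$$

Suppose the audit passes. Put $y=\langle\mathbf v,\mathbf g\rangle$ and $\rho=\sum_{k=1}^\nu|S_k(\mathbf v)|^{1/k}$. Expanding the products gives
$$Z(\mathbf v)=\sum_{k=0}^\nu\binom\nu kS_k(\mathbf v)(-y)^{\nu-k},\qquad S_0=1.$$
If $|y|>3\nu\rho$, then
$$|Z|\ge|y|^\nu\big(2-(1+\rho/|y|)^\nu\big)\ge|y|^\nu(2-e^{1/3})\ge|y|^\nu/2.$$
So in all cases $|y|\le3\nu\rho+2|Z|^{1/\nu}$.

For $k\le\nu$ we have $\tau_k\le T^{-1/(2\nu)}$. This includes the case $a=0$, where $\nu\ge2$. Averaging over the directions and using $R\le B$, we get
$$\|\mathbf g\|\,\Gamma\,\mathbb 1\{\mathrm{pass}\}\le3\nu B\,T^{-1/(2\nu)}+\frac2J\sum_{j=1}^J|Z(\mathbf v_j)|^{1/\nu}.\tag{8}$$
Here $\Gamma=J^{-1}\sum_j|\xi_j|$, and the $\xi_j=\langle\mathbf v_j,\mathbf g\rangle/\|\mathbf g\|$ are independent standard normals. For $J\ge4q$, the AM–GM and Jensen inequalities give
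$$\mathbb E\,\Gamma^{-2q}\le\big(\mathbb E|\xi_1|^{-2q/J}\big)^J\le\big(\mathbb E|\xi_1|^{-1/2}\big)^{4q}<\infty.$$
Divide (8) by $\Gamma$, take $L^q$ norms, and apply Cauchy–Schwarz and (7). This yields $\|\mathbf g\|\Pr(\mathrm{pass})^{1/q}\le C_qT^{-1/(2\nu)}$, which is the claim in the anonymous model.

In the labelled model, passing also implies $\|\mathbf g\|\le BT^{-1/4}+\|\bar{\mathbf N}\|$, where $\bar{\mathbf N}$ is the average audit noise of one honest node. By (3), this gives the additional bound $C_qT^{-1/4}$. ∎

### A.2 Liveness and part (i)

Write $\mathbf g_k=\nabla L(\mathbf W_k)$. Smoothness gives
$$L(\mathbf W_{k+1})\le L(\mathbf W_k)-\frac{\|\mathbf g_k\|^2}{2\ell}+\frac{\|\widehat{\mathbf G}_k-\mathbf g_k\|^2}{2\ell}.$$
Summing over $k$, we obtain
$$\mathbb E\|\mathbf g\|^2\le\frac{2\ell F}K+\frac1K\sum_{k=0}^{K-1}\mathbb E\|\widehat{\mathbf G}_k-\mathbf g_k\|^2.\tag{9}$$

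Consider two strategies. Under *honest play*, $a=0$ and the right side of (9) is at most $(2\ell F+\Delta^2)/\lfloor\sqrt M\rfloor$. Under *full disclosure*, all $f$ nodes always flag and report the exact gradient, and the right side is $2\ell F/M$. In both cases $\mathbb E\|\mathbf g\|^2\le C\tau_1^2$.

By Lemma 4(a), the audit then fails with probability at most $\Pr(\|\mathbf g\|>\Delta)+C/B$. Choose $B\ge2C_0(1+9\Delta)$ large enough that this is at most $\varepsilon$ for large $T$. Honest play is accepted with probability at least $\pi_0-\varepsilon\ge1-\delta$, which proves liveness. Full disclosure satisfies
$$\mathsf{PA}\ge\pi_f-\varepsilon\ge1-3\delta/4.\tag{10}$$

For any strategy, Lemma 4(c) gives $\mathbb E[\|\mathbf g\|^q\mathbb 1_{\mathcal A}]\le(C_q\tau)^q$. By Jensen's inequality, $\mathsf{ERR}\le C_q^2\tau^2\,\mathsf{PA}^{-2/q}$. Taking $q=\max\{2,2/\kappa\}$ proves (i).

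Lemma 4(c) also gives $\mathsf{ERR}\le9\Delta^2$. The utility is therefore bounded above, and rational responses exist. Fix one, and write $x=\mathsf{ERR}$ and $p=\mathsf{PA}$.

### A.3 Part (ii) for $\gamma>0$

Comparison with full disclosure gives
$$x^\gamma+\lambda\ln p\ge\lambda\ln(1-3\delta/4)-1/T.\tag{11}$$
Since $x\le9\Delta^2$, it follows that $p\ge c$.

Let $\omega=\Pr(a<f)$. Modify the response so that, whenever it would send fewer than $f$ flags in the first round, it plays full disclosure throughout. On that event, the original acceptance probability was at most $\pi_{f-1}=\pi_f-2\varepsilon$. By (10), the modified strategy has $\mathsf{PA}\ge p+\omega\varepsilon$. Its error is nonnegative, so rationality implies
$$x^\gamma+\frac1T\ge\lambda\ln\Big(1+\frac{\omega\varepsilon}p\Big)\ge\frac{\lambda\varepsilon\omega}2.\tag{12}$$

Now apply Lemma 4(c) with $q=2$, separately on $\{a<f\}$ and $\{a=f\}$. This gives $px\le C(\omega\tau^2+1/T)$. Together with (12) and $p\ge c$, we obtain
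$$x\le C\big(\tau^2x^\gamma+1/T\big).$$
If $\gamma<1$, then $x\le\max\{(2C\tau^2)^{1/(1-\gamma)},\,2C/T\}$. If $\gamma\ge1$, then $x^\gamma\le(9\Delta^2)^{\gamma-1}x$, so $x\le2C/T$ for large $T$. This is the claimed rate. Substituting it in (11) gives $p\ge1-\delta$ for large $T$.

### A.4 Part (ii) for $\gamma=0$

If $\sup\|\nabla L\|\le6\Delta\tau$, there is nothing to prove. Otherwise, (9) with exact gradients shows that $\inf\|\nabla L\|=0$. By continuity, some $\mathbf w^\circ$ has $\|\nabla L(\mathbf w^\circ)\|=6\Delta\tau$.

Consider the following comparison strategy. The adversary sets no flags. In training step $k$, all its nodes report the vector $\mathbf y$ that solves
$$(h\mathbf g_k+f\mathbf y)/n=\ell(\mathbf W_k-\mathbf w^\circ).$$
Then $\mathbf W_{k+1}=\mathbf w^\circ-\bar{\mathbf N}_k/\ell$, where $\bar{\mathbf N}_k$ is the honest noise in $\widehat{\mathbf G}_k$. For large $T$,
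$$\mathbb E\|\mathbf g_{k+1}-\nabla L(\mathbf w^\circ)\|^2\le\mathbb E\|\bar{\mathbf N}_k\|^2\le\Delta^2/K\le2\Delta^2\tau^2.$$
So $3\Delta\tau\le\|\mathbf g\|\le9\Delta\tau$ with probability at least $1-1/K-2/9\ge1/2$. On this event the adversary plays the audit as in Lemma 4(b), and passes with probability at least $1/2$ by the choice of $B$. Since $\pi_0\ge1/2$, this strategy has $\mathsf{PA}\ge1/8$ and $\mathsf{ERR}\ge\Delta^2\tau^2$.

Rationality now gives $xp^\lambda\ge c\tau^2$. Part (i) with $\kappa=\lambda/2$ gives $x\le C\tau^2p^{-\lambda/2}$. Together they imply $p\ge c$, and hence $x\le C\tau^2$. ∎

## Appendix B: Proof of Theorem 2

Throughout this appendix, $r=f+1$.

**Lemma 5.** *Let $P$ be a probability measure, and let $u$ satisfy $\mathbb E_Pu=0$ and $|u|\le1/(2h)$. Put $P_u=(1+u)P$. There is a law $Q$ on $f$-tuples such that the uniform shuffle $\Lambda$ of $P_u^{\otimes h}\otimes Q$ satisfies*
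$$\chi^2(\Lambda\,\|\,P^{\otimes n})\le C(\mathbb E_Pu^2)^r.$$

*Proof.* Give $Q$ the density $\Psi(u(\xi_1),\dots,u(\xi_f))$ with respect to $P^{\otimes f}$. It is nonnegative by (5), and it integrates to one because $\mathbb E_Pu=0$.

The density of $\Lambda$ is a symmetric polynomial in $u(\xi_1),\dots,u(\xi_n)$ that is affine in each variable. Such a polynomial is a linear combination of the $\bar e_k$. It is therefore determined by its value when all variables equal $z$, which here is $(1+z)^hA(z)$. By (4), the density is
$$1+\sum_{k=r}^nc_k\,\bar e_k\big(u(\xi_1),\dots,u(\xi_n)\big).$$
Distinct monomials are orthogonal under $P^{\otimes n}$. Thus the divergence equals $\sum_{k=r}^nc_k^2\binom nk^{-1}(\mathbb E_Pu^2)^k$, and $\mathbb E_Pu^2\le1$ finishes the proof. ∎

### B.1 Two nearly indistinguishable executions

Let $P$ have density proportional to $(1-\xi^2)^{4r}$ on $[-1,1]$, and let $P^\theta$ be its shift by $\theta=c_0T^{-1/(2r)}$. The constant $c_0>0$ is chosen below. Take honest noise $\Delta\xi$ with $\xi\sim P$, and consider
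$$L_0(w)=\frac\ell2w^2,\qquad L_1(w)=\frac\ell2w^2+\Delta\theta w.$$
Both are admissible for large $T$. For an honest report $Y$ at $w$, the residual $(Y-\ell w)/\Delta$ has law $P$ under $L_0$ and $P^\theta$ under $L_1$.

To apply Lemma 5, we truncate the likelihood ratio. Let $I=\{|\xi|\le1-\sqrt\theta\}$. On $I$, put
$$u_0(\xi)=\Big(1+\frac{2\xi\theta-\theta^2}{1-\xi^2}\Big)^{4r}-1.$$
For small $\theta$, we have $dP^\theta=(1+u_0)\,dP$ and $|u_0(\xi)|\le C\theta/(1-|\xi|)$ on $I$. Both $P(I^c)$ and $P^\theta(I^c)$ are $O(\theta^{2r+1/2})$. Therefore $u=u_0\mathbb 1_I-(P^\theta(I)-P(I))$ satisfies
$$\mathbb E_Pu=0,\qquad|u|\le C\sqrt\theta,\qquad\mathbb E_Pu^2\le C\theta^2,\qquad\mathrm{TV}(P_u,P^\theta)\le C\theta^{2r+1/2}.$$

In execution 0, the loss is $L_0$ and all nodes behave honestly. In execution 1, the loss is $L_1$. The adversary sets no flags and draws its residuals from the law $Q$ of Lemma 5, independently in each round.

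In both executions, the DC's view is the same function of its own coins and of $T$ independent shuffled residual tuples. Lemma 5, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality show that the views have total variation distance at most
$$CT\theta^{2r+1/2}+C\sqrt{T\theta^{2r}}.$$
For small $c_0$ and large $T$, this is at most $1/4$.

If identities last for $s$ rounds, apply Lemma 5 to $P^{\otimes s}$ and the function $\prod_{i=1}^s(1+u(\xi_i))-1$. This function has mean zero, supremum norm $O(\sqrt\theta)$ and second moment $O(\theta^2)$. The adversary draws its residuals for each block in advance, and the same bound follows.

By liveness, execution 0 is accepted with probability at least $3/4$. So the two executions can be coupled to accept the same model with probability at least $1/2$. Every $w$ satisfies $L_0'(w)^2+L_1'(w)^2\ge\Delta^2\theta^2/2$. Hence, on one of the two instances, there is a strategy $\sigma^\circ$ with
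$$\mathbb E\big[\|\nabla L(\widehat{\mathbf W})\|^2\mathbb 1_{\mathcal A}\big]\ge\mu:=\Delta^2\theta^2/8=cT^{-1/r}.\tag{13}$$

### B.2 From the attack to every rational response

Fix that instance and a rational response with error $x$ and acceptance probability $p$. We have $p>0$, because $\sigma^\circ$ has utility above $-\infty$.

For $0<\omega\le1/2$, let the adversary play $\sigma^\circ$ with probability $\omega$ and the rational response otherwise. This mixture has $\mathsf{PA}\ge(1-\omega)p$. By (13), it also has $\mathsf{ERR}\ge\omega\mu$. Rationality and $\ln(1-\omega)\ge-2\omega$ give
$$\phi_\gamma(x)\ge\phi_\gamma(\omega\mu)-2\lambda\omega-1/T.\tag{14}$$

If $\gamma=0$, take $\omega=1/2$ to obtain $x\ge c\mu$.

If $\gamma>0$, the hypothesis $(1-\gamma)r\ge1$ implies $\gamma<1$. Take $\omega=(\mu^\gamma/(4\lambda))^{1/(1-\gamma)}$, which is at most $1/2$ for large $T$. Then
$$2\lambda\omega=\tfrac12(\omega\mu)^\gamma,\qquad\omega\mu=\big(\mu/(4\lambda)\big)^{1/(1-\gamma)}\ge c/T.$$
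Since $\gamma<1$, we have $1/T\le(\omega\mu)^\gamma/4$ for large $T$. Thus (14) gives $x^\gamma\ge(\omega\mu)^\gamma/4$, so $x\ge cT^{-1/((1-\gamma)r)}$. ∎

## Appendix C: Proof of Proposition 3

For a report $Y$ at $w$, now call $Y-\ell w$ its residual. Consider the loss $\ell w^2/2$ with noise uniform on $[-\Delta,\Delta]$. An honest network is accepted almost surely. Hence the protocol accepts almost surely whenever the array of residuals has a density on $[-\Delta,\Delta]^{nT}$, is independent of the DC's coins, and carries no flags.

Let $\theta=\min\{\Delta/2,\sqrt{2\ell F}\}$ and $L_\pm(w)=\ell w^2/2\pm\theta w$, with noise uniform on $[-\Delta/2,\Delta/2]$. Let $h$ nodes report as honest nodes would under $L_-$, and let the other $f$ report as honest nodes would under $L_+$. Since $f\ge h$, this execution can arise under either loss with exactly $h$ honest nodes. By the first paragraph, it has $\mathsf{PA}=1$.

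Every $w$ satisfies $L_+'(w)^2+L_-'(w)^2\ge2\theta^2$, so $\mathsf{ERR}\ge\theta^2$ under one of the two losses. A strategy with smaller error cannot have a larger acceptance probability, so it has strictly smaller utility. ∎
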